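# Worst-case complexity of smooth generalized semi-infinite programs with a black-box global solver

Claude

*Autonomous unpublished manuscript*

**Abstract** Generalized semi-infinite programs (GSIP) with $n$ upper-level variables, $r$ lower-level constraints and bounded first and second derivatives are considered. The effort of an algorithm is measured by the number of lower-level points it uses, as a function of the right-hand side perturbation $\varepsilon$ that the optimality tolerance permits. It is shown that every deterministic algorithm built on a black-box global NLP solver needs $\varepsilon^{-\kappa+o(1)}$ points in the worst case, where $\kappa=n-(n-r)^+/2^{r+1}$, provided that there are at least $3(n+1)(r+2)$ lower-level variables. Conversely, restriction of the right-hand side with the max–min lower-level problem attains this exponent for $r=0$ and for $r\ge n$. For every other fixed $r$ it attains the exponent up to $o(n)$ as $n\to\infty$. In high dimension, each lower-level constraint therefore halves the benefit of smoothness. Finally, under the same condition on the lower-level dimension, a discretization rule is given whose exponent is optimal among these algorithms for all $n$ and $r$.

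**Keywords** GSIP · SIP · Global optimization · Discretization · Oracle complexity

## 1 Introduction

Many deterministic algorithms for nonconvex semi-infinite programs (SIP) delegate their work to a global solver for nonlinear programs (NLP). Blankenship and Falk [2] collect violated lower-level points, and Mitsos [3] adds a restriction of the right-hand side to obtain feasible iterates. Mitsos and Tsoukalas [1] carry this to GSIP, where each collected point yields a disjunction. Harwood [4] showed that their lower bounds need not converge unless the points are chosen differently, namely from a max–min lower-level problem as in [5]. The corrected version is used herein.

Two questions are left open by [1]. GSIPs are described there as much harder than SIPs, and the repeated global solves are named as a possible drawback. How much harder are GSIPs, and could a better use of the solver avoid the repetition? Candidates for a better use include optimality conditions and lower-level points that move with the upper-level variables [7, 9].

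The known bounds do not answer these questions. A packing argument gives $O(\varepsilon^{-n})$ iterations for Lipschitz data [6, 7], for SIP and GSIP alike. The rates in [8] concern the mesh size of a discretization. Classical lower bounds [10] count function evaluations, and do not apply when one call solves a whole nonconvex program.

The goal of this article is to answer both questions in the worst case over smooth data, for large lower-level dimension. For fixed $r$ and $n\to\infty$, the exponent of $1/\varepsilon$ turns out to be
$$\big(1-2^{-(r+1)}\big)\,n+o(n),$$
both for the best deterministic black-box algorithm and for the corrected algorithm of [1]. The leading term is $n/2$ for SIP, $3n/4$ with one lower-level constraint and $7n/8$ with two.

The reason is geometric. A disjunction may exclude only a thin neighborhood of a piece of a flat of codimension $r$. Many points can be arranged so that each has such a flat missing all the others. For lines in the plane this is the minimal distance problem. Cohen, Pohoata and Zakharov [11] proved the upper bound for that problem, and Pohoata [13] matched its exponent, following constructions in [12]. The lower bound herein extends this arithmetic approach to every codimension, with the digit method of Behrend [14]. (The author recalls an announcement of the related exponent $d-2^{1-d}$ for Nikodym sets over finite fields, but has no reference for it.)

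The upper bound follows the plan of [11], which goes back in part to Roth: rescale, count incidences at a coarse scale, and pass to fine scales by Fourier analysis. The additional difficulty is to treat several constraints at once, with ordered points. For this a slope-maximization idea of Preiss [16] is combined with submodularity and an induction on the number of constraints.

Section 2 gives the assumptions, the algorithm and the theorems. Sections 3 and 4 prove the lower and upper bounds, and Sect. 5 concludes. The incidence estimate is proved in Appendix A.

## 2 Algorithm and complexity

### 2.1 Definitions and assumptions

The problem is
$$f^*=\inf_{x\in X} f(x)\quad\text{s.t.}\quad g^U(x,y)\le0\quad\forall y\in Y:\ g^L_j(x,y)\le0,\ j=1,\dots,r.\tag{GSIP}$$
The case $r=0$ is a SIP. Put $\varphi_0=g^U$, $\varphi_j=-g_j^L$ and
$$\varphi=\min_{0\le j\le r}\varphi_j,\qquad \psi(x)=\max_{y\in Y}\varphi(x,y),\qquad F(t)=\min\{f(x):x\in X,\ \psi(x)\le t\},$$
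with $\min\emptyset=+\infty$. The maximization defining $\psi$ is called (LLP). Points with $\psi<0$ are feasible, and feasible points have $\psi\le0$. Thus $F(0)\le f^*\le F(-t)$ for $t>0$. Norms are Euclidean and logarithms are to base 2.

**Assumption 1** The set $X\subset[0,1]^n$ is compact, $f$ is continuous and $Y=[0,1]^{n_y}$. Each $\varphi_j$ is $C^2$ on $[0,1]^n\times Y$, with gradient and Hessian of norm at most 1.

**Assumption 2** The optimality tolerance $\varepsilon^f>0$ and the margin $\varepsilon\in(0,1/2)$ satisfy $F(-\varepsilon)\le F(\varepsilon)+\varepsilon^f$. Both sides may be $+\infty$.

By compactness $F(t)\to F(0)$ as $t\downarrow0$. The closure and Slater assumptions of [1] therefore imply Assumption 2 for some $\varepsilon$. If $F$ is Lipschitz near 0, then $\varepsilon$ can be taken proportional to $\varepsilon^f$.

To *solve* (GSIP) means to return a feasible $\varepsilon^f$-optimal point or to report infeasibility correctly.

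For $v=x'-x$ and $g_j=\nabla_x\varphi_j(x,y)$, Assumption 1 gives
$$\varphi(x',y)\ge\varphi(x,y)+\min_j g_j\cdot v-|v|^2/2.\tag{1}$$

### 2.2 Black-box algorithms

Let $\mathcal J(y)$ denote the values and all existing derivatives of the $\varphi_j$ at $(x,y)$, for all $x\in[0,1]^n$. A *black-box algorithm* is deterministic and knows $X,Y,f,\varepsilon,\varepsilon^f$. It learns about the $\varphi_j$ by posing subproblems.

A subproblem of size $s$ minimizes, over $y^1,\dots,y^s\in Y$, an arbitrary extended-real function of these points and of $\mathcal J(y^1),\dots,\mathcal J(y^s)$. The minimum is assumed to be attained whatever the data. Further variables, such as copies of $x$, multipliers or binaries, are regarded as minimized out. The solver returns any global minimizer and the corresponding $\mathcal J(y^i)$.

The *cost* is the total size of the subproblems. Everything else is free, including global optimization with lower-level points returned earlier. The model covers discretization, lower-level optimality conditions and decision rules $y(x)$. It does not cover methods that inspect the symbolic expressions of the functions.

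For given $n,r,n_y$, let $C(\varepsilon)$ be the least worst-case cost of solving all GSIPs that satisfy Assumptions 1 and 2.

### 2.3 Main algorithm

**Algorithm 1** ([1], with (LLP) as in [4, 5]) Set $Y^{LBD}=Y^{UBD}=\emptyset$, $f^{LBD}=-\infty$, $f^{UBD}=+\infty$, $t=1$.

**WHILE** $f^{UBD}-f^{LBD}>\varepsilon^f$ **DO**

- Minimize $f$ over $X$ subject to $\varphi(x,y)\le0$ for all $y\in Y^{LBD}$.
  - **IF** infeasible **THEN** report infeasibility and **TERMINATE**.
  - **ELSE** set $f^{LBD}$ to the optimal value, solve (LLP) at the minimizer and add its solution to $Y^{LBD}$.
- Minimize $f$ over $X$ subject to $\varphi(x,y)\le-t$ for all $y\in Y^{UBD}$.
  - **IF** infeasible **THEN** halve $t$.
  - **ELSE** solve (LLP) at the minimizer $\bar x$. If $\psi(\bar x)<0$, keep the better of $\bar x$ and the incumbent, update $f^{UBD}$ and halve $t$. Otherwise add the solution of (LLP) to $Y^{UBD}$.

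**END**

All subproblems are solved exactly, and each iteration has cost at most 2. Define
$$\kappa(n,r)=n-\frac{(n-r)^+}{2^{r+1}}.$$

**Theorem 1** *Let $n\ge1$ and $r\ge0$, and consider GSIPs satisfying Assumptions 1 and 2 as $\varepsilon\to0$.*

*(a) If $n_y\ge3(n+1)(r+2)$, then $C(\varepsilon)\ge\varepsilon^{-\kappa(n,r)+o(1)}$. This holds already for $X=[0,1]^n$ and $C^\infty$ data that are quadratic in $x$.*

*(b) For every $n_y$, Algorithm 1 solves (GSIP) within $\varepsilon^{-\bar\kappa(n,r)+o(1)}$ iterations, where $\bar\kappa(n,r)\le n$ does not depend on $n_y$. If $r=0$ or $r\ge n$, then $\bar\kappa=\kappa$. For every fixed $r$,*
$$\lim_{n\to\infty}\frac{\bar\kappa(n,r)}n=\lim_{n\to\infty}\frac{\kappa(n,r)}n=1-2^{-(r+1)}.$$

A different choice of upper-level points removes the remaining gap between discretization and general algorithms.

**Theorem 2** *Let $n_y\ge3(n+1)(r+2)$. Algorithm 2 of Sect. 4.2 poses no subproblem other than (LLP). For small $\varepsilon$, it solves every GSIP satisfying Assumptions 1 and 2 at cost at most $K\log(1/\varepsilon)\,C(\varepsilon/K)$, where $K$ depends only on $n,r,n_y$.*

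The proofs are split into a lower and an upper bound. In Sects. 3 and 4, constants may depend on the dimensions.

## 3 Lower bound

### 3.1 Separated sets

A finite set $P\subset[0,1]^n$ is called *$\sigma$-separated* if each $p\in P$ has vectors $g_0(p),\dots,g_r(p)$ of norm at most 1 with
$$\min_j g_j(p)\cdot(p'-p)-|p'-p|^2\le-\sigma\qquad\forall p'\in P\setminus\{p\}.\tag{2}$$
Let $S(\sigma)$ be the largest size of such a set.

**Lemma 1** *As $\sigma\to0$, there are $\sigma$-separated sets with at least $\sigma^{-\kappa(n,r)+o(1)}$ points that are Cartesian products of subsets of $[0,1]$.*

*Proof* Since vectors can be repeated, assume $r\le n$, and put $k=n-r$. For integers $m\ge1$ and $\lambda\ge2$ set
$$W=\lambda^{2^r},\qquad W_j=\lambda^{2^r-2^j}\ \ (0\le j\le r),\qquad R=4nmW,\qquad \ell=R^{-m}.$$

*Digits.* For an integer $0\le b<W_0$ and $1\le j\le r$, let $\rho_j(b)=b\bmod W_{j-1}$ and $c_j(b)=\lfloor\rho_j(b)/W_j\rfloor$. Then $b=\sum_jc_j(b)W_j$ and $c_j(b)<W/W_{j-1}$. Define
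$$\Phi_j(b)=\max_{c\in\mathbb Z}\big\{c(2\rho_j(b)+1)-W_jc(c+1)\big\}.$$
The increment from $c-1$ to $c$ is $2\rho_j(b)+1-2W_jc$, so $c_j(b)$ is the unique maximizer. Hence $0\le\Phi_j<2W$ and
$$\Phi_j(b')\ge\Phi_j(b)+2c_j(b)\big(\rho_j(b')-\rho_j(b)\big),\tag{3}$$
with equality only if $c_j(b')=c_j(b)$.

By pigeonholing, there is a set $\mathcal B$ of at least $W_0^m/(2mW)^r$ words $\mathbf b=(b_1,\dots,b_m)$ on which each sum $\sum_i\Phi_j(b_i)$ is constant. Put
$$\alpha(\mathbf b)=\sum_ib_iR^{-i}\in[0,1),\qquad w_j(\mathbf b)=\sum_ic_j(b_i)R^{i-1}\in[0,R^m).$$

*The set.* Let $P=A^k\times Z^r$, where
$$A=\{\ell(2\nu+\alpha(\mathbf b)):\nu=0,\dots,R^m/2-1,\ \mathbf b\in\mathcal B\},\qquad Z=\ell^2\{0,\dots,R^{2m}-1\}.$$
Let $p=(a,z)\in P$ have the words $\mathbf b^1,\dots,\mathbf b^k$. For $p'=(a',z')$ and $1\le j\le r$ define
$$D_j=z_j'-z_j-\ell\sum_{h=1}^k w_j(\mathbf b^h)(a'_h-a_h),\qquad D_0=-\sum_{j\ge1}D_j.$$
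Define $g_j(p)$ by $g_j(p)\cdot(p'-p)=D_j/n^2$. These vectors have norm at most 1, and
$$\min_jg_j(p)\cdot(p'-p)\le-\max_j|D_j|/n^3.$$

*Separation.* It is claimed that (2) holds with $\sigma=\ell^2/(2Rn^3)$. If $p$ and $p'$ differ in some index $\nu$, then $|p'-p|\ge\ell$. If $a=a'$, then some $|D_j|\ge\ell^2$. Both cases give (2).

Otherwise let $j$ be the first index for which $c_j$ differs at some digit of some word. The digit differences $\Delta_i^h=b_i'^h-b_i^h$ then equal the differences of $\rho_j$, so $|\Delta_i^h|<W_{j-1}$. Summing (3) shows that the integer $T=\sum_{h,i}c_j(b_i^h)\Delta_i^h$ is negative. Moreover $|T|\le kmW\le R/4$. Now
$$D_j/\ell^2\equiv-\sum_{h,i,l}c_j(b^h_i)\,\Delta_l^h\,R^{i-1-l}\pmod1.$$
In the sum, the terms with $i>l$ are integers and those with $i=l$ add up to $T/R$. Those with $i<l$ contribute at most $2kmW/R^2\le1/(2R)$ in absolute value. Thus $|D_j|\ge\ell^2/(2R)$, which proves the claim.

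*Size.* For fixed $m$ and $\lambda\to\infty$, $\sigma$ is of order $R^{-2m-1}$, and $|P|$ is at least of order $R^{2m\kappa-kr}$. Consecutive values of $\lambda$ give comparable values of $\sigma$. Since $m$ is arbitrary, the lemma follows. □

### 3.2 From separated sets to GSIPs

A *cut* is a tuple $c$ of functions $c_j(x)=\alpha_j+\beta_j\cdot x-|x|^2$, $j=0,\dots,r$. Write $c(x)=\min_jc_j(x)$.

**Lemma 2** *Let $n_y\ge3(n+1)(r+2)$, fix $K$, and let $\eta$ be small. Suppose that $P\subset X$ and a family of cuts with coefficients in $[-K,K]$ satisfy the following.*

*(i) Every $x\in X$ has a cut with $c(x)\ge\eta$.*

*(ii) The family contains distinct cuts $c^p$, $p\in P$, with $c^p(p)\le K\eta$ and $c(p)\le-\eta$ for all $c\ne c^p$.*

*Then, for $\varepsilon$ a fixed multiple of $\eta$, every black-box algorithm has cost at least $|P|$ on some instance with host set $X$ that satisfies Assumptions 1 and 2.*

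*Proof* The cuts are first encoded by a map with bounded second derivatives, in the manner of [15]. They are then hidden in small regions of $Y$.

*Encoding.* Let $J$ be minimal with $2K(n+1)512^{-J}\le\eta/2$. Round all coefficients to values $-K+2Kt$ with $t\in512^{-J}\mathbb Z\cap[0,1)$. The family becomes finite, and each cut changes by at most $\eta/2$ on the cube.

Let $\theta$ be smooth, 1-periodic and equal to $h$ on $[h/8,\,h/8+1/16]$ for $h=0,\dots,7$. The function
$$\vartheta(t)=\sum_{i=1}^J512^{-i}\theta(16^{i-1}t)$$
has $C^2$ norm bounded independently of $J$. On the interval of length $16^{-J}$ starting at $\sum_i2h_i16^{-i}$, with $h_i\in\{0,\dots,7\}$, it equals $\sum_ih_i512^{-i}$. Hence $\vartheta(t_1)+8\vartheta(t_2)+64\vartheta(t_3)$ takes each value in $512^{-J}\mathbb Z\cap[0,1)$ on a cube of side $\ell=16^{-J}$. Note that $\ell\gg\sqrt\eta$.

Using three variables per coefficient gives a map $\Pi$ from $[0,1]^{3(n+1)(r+1)}$ to cuts, with bounded $C^2$ norm. It equals each rounded cut $c$ on a cube of side $\ell$ with some center $w_c$.

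Let $\delta(w)$ be the distance from $w$ to a nearest center $w_c$. Then $\Pi(w)=c$ if $\delta\le\ell/2$, and $\Pi(w)-c=O(\delta^2)$ always. By mollification, choose smooth $\chi_i\ge0$ equal to 0 for $\delta\le2^{-i-1}$ and to 1 for $\delta\ge2^{-i}$, with $C^2$ norm $O(4^i)$. Their derivatives are nonzero only in disjoint shells. Hence $\chi=\Lambda\sum_{i=0}^{4J+1}4^{-i}\chi_i$ has bounded $C^2$ norm for constant $\Lambda$. If $\Lambda$ is large enough,
$$\Pi(w)_j(x)-\chi(w)\le c_j(x)\quad\text{for all }j\text{ and }x,\qquad\text{with equality at }w=w_c.\tag{4}$$

*Hiding.* Write $y=(w,y')$, where $y'$ has at least $3n+3$ coordinates. By (i) and (ii), the points of $P$ are at mutual distance $\Omega(\eta)$, so $N=|P|=O(\eta^{-n})$. There are thus points $y'_1,\dots,y'_N$ at mutual distance at least $3\sqrt\eta$.

The closed balls of radius $\sqrt\eta$ around the points $(w_c,y_i')$ are called the *slots* of $c$. All slots are disjoint. Each is declared *on* or *off*. Let $b(y)\in[0,1]$ be the sum of rescaled standard bumps, one supported in each slot that is on and equal to 1 at its center. Take $f=0$ and
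$$\varphi_j(x,y)=\frac1{K'}\Big[\Pi(w)_j(x)-\chi(w)-(K+2)\eta\,\big(1-b(y)\big)\Big].$$
For a large constant $K'$, Assumption 1 holds and $|\varphi_j|\le1/4$. Put $\varepsilon=\eta/(4K')$. By (4):

- If every cut has a slot that is on, then $\psi\ge2\varepsilon$ on $X$.
- If all slots of $c^p$ are off, then $\psi(p)\le-2\varepsilon$.

In both cases Assumption 2 holds. The GSIP is infeasible in the first case and feasible in the second.

*Adversary.* The information $\mathcal J(y)$ depends on the state of at most one slot. For each subproblem, consider all on/off assignments consistent with the slots fixed so far, and choose one with the smallest optimal value. Return a minimizer for it, and fix the slots containing the returned points. Every assignment that remains consistent gives this point the same value and admits no smaller value. The answer is therefore valid for all of them.

Suppose that the algorithm stops at cost below $N$. Then every cut has an unfixed slot, and some $c^p$ has no fixed slot. Switching all unfixed slots on gives the first case, and switching them all off gives the second. The output is wrong for one of the two. □

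*Proof of Theorem 1(a)* Take $P$ from Lemma 1, $X=[0,1]^n$ and $\eta=\sigma/(16n)$. For $p\in P$ use
$$c_j^p(x)=\sigma/2+g_j(p)\cdot(x-p)-|x-p|^2.\tag{5}$$

Let $r\ge1$. The cut $c^p$ is at least $\eta$ within distance $\sigma/8$ of $p$. Any point $\bar x$ not covered in this way has a coordinate $\bar x_i$ at distance at least $2\eta$ from the $i$th factor of $P$. For it, use the cut with components $\eta\pm(x_i-\bar x_i)-|x-\bar x|^2$, both signs occurring. This cut equals $\eta$ at $\bar x$ and is at most $-\eta$ on $P$.

For $r=0$ the construction has $g_0=0$, so $c^p\ge\eta$ where $|x-p|^2\le\sigma/4$. For the remaining $\bar x$ use $\eta-|x-\bar x|^2$.

In both cases Lemma 2 applies. □

Applying Lemma 2 with $X=P$ and the cuts (5) to a largest separated set gives, for a constant $K_0$ and small $\varepsilon$,
$$C(\varepsilon)\ge S(K_0\varepsilon).\tag{6}$$

The difficulty is not caused by infeasibility or poor conditioning. Add a variable $x_{n+1}\in[0,1]$, minimize it, and replace $\varphi_j$ by $(\varphi_j-x_{n+1}+1/2)/2$. The instances are then feasible, with $F(t)=F(0)-2t$ for $|t|\le1/8$. Solving them with $\varepsilon^f=\varepsilon$ still distinguishes the two cases, and thus costs $(\varepsilon^f)^{-\kappa(n,r)+o(1)}$ or more.

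## 4 Upper bound

### 4.1 Restriction of the right-hand side

A *run of margin $\varepsilon$* is a sequence $(x_i,y_i)$ in which $y_i$ solves (LLP) at $x_i$ and, for some level $\lambda$,
$$\psi(x_i)\ge\lambda+\varepsilon,\qquad\varphi(x_l,y_i)\le\lambda\quad(l>i).$$
Let $N(\varepsilon)$ be the greatest length of a run under Assumption 1, over all $n_y$. Define
$$\bar\kappa(n,r)=\limsup_{\varepsilon\to0}\frac{\log N(\varepsilon)}{\log(1/\varepsilon)}.$$
The main tool is the following estimate, proved in Appendix A.

**Proposition 1** *Fix an integer $q\ge1$ and $\alpha>0$. Let $d$ be sufficiently large, and $\delta$ sufficiently small depending on $d$. If $x_1,\dots,x_N\in[0,1]^d$ and $U_1,\dots,U_N\in[-1,1]^{q\times d}$ satisfy $|U_i(x_l-x_i)|\ge\delta$ for all $i<l$, then*
$$N\le\delta^{-(1-2^{-q}+\alpha)d}.$$

*Proof of Theorem 1(b)*

*Termination.* The lower bounding iterates form a run as long as $\psi\ge\varepsilon$. After $N(\varepsilon)+1$ iterations, either infeasibility has been detected or $F(\varepsilon)\le f^{LBD}<\infty$.

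For fixed $t$, the upper bounding iterates with $\psi\ge0$ form a run of margin $t$ at level $-t$. Hence $t$ is halved within $N(t)+1$ iterations. At that moment $f^{UBD}\le F(-t)$, because the upper bounding problem relaxes the problem defining $F(-t)$.

Once a value $t\le\varepsilon$ has been halved, $f^{UBD}\le F(-\varepsilon)$. By Assumption 2, the algorithm stops within $(N(\varepsilon/2)+1)(\log(1/\varepsilon)+2)$ iterations. Its bounds are valid throughout.

*The case $r\ge n$.* The points of a run are at mutual distance at least $\varepsilon$. So $\bar\kappa\le n$ for every $r$.

*The case $r=0$.* Consider the members of a run with $\psi(x_i)-\lambda\in[\tau,3\tau/2)$. Write $g^i=\nabla_x\varphi_0(x_i,y_i)$ and $v=x_l-x_i$ for $i<l$. By (1) and $\varphi(x_i,y_l)\le\psi(x_i)$,
$$g^i\cdot v-|v|^2/2\le-\tau,\qquad -g^l\cdot v-|v|^2/2\le\tau/2.$$
As in Minty's parametrization [18], put $w=(g^l+2x_l)-(g^i+2x_i)$. Adding the inequalities gives
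$$\tau/2\le w\cdot v-|v|^2\le|w|^2/4.$$
The points $g^i+2x_i$ are bounded, so there are $O(\tau^{-n/2})$ such members. Summing over $\tau=(3/2)^j\varepsilon$ gives $\bar\kappa(n,0)\le n/2$.

*General $r$.* By (1), for $i<l$ one of the gradients $g_j$ at $(x_i,y_i)$ satisfies
$$-\varepsilon\ge g_j\cdot v-|v|^2=(g_j+2x_i)\cdot v-\big(|x_l|^2-|x_i|^2\big).$$
Apply Proposition 1 with $d=n+1$, $q=r+1$ and $\delta=\varepsilon/(3n)$, to the points $(x_i,|x_i|^2/n)$ and the matrices with rows $(g_j+2x_i,-n)/(3n)$. This yields $\limsup_n\bar\kappa(n,r)/n\le1-2^{-(r+1)}$.

*Combination.* Algorithm 1 is a black-box algorithm, so part (a) gives $\bar\kappa\ge\kappa$. All assertions follow. □

### 4.2 An optimal choice of upper-level points

**Algorithm 2** Cover the cube by $O(\varepsilon^{-n})$ closed boxes of diameter at most $\varepsilon/4$. For each box meeting $X$, put into $G$ a minimizer of $f$ on the intersection.

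**WHILE** $G\ne\emptyset$ **DO**

- Let $G'$ consist of $\lceil|G|/2\rceil$ points of $G$ with the smallest values of $f$.
- Choose $x\in G'$ maximizing
$$\nu(x)=\min_{|g_0|,\dots,|g_r|\le1}\#\big\{x'\in G':\min_jg_j\cdot(x'-x)-|x'-x|^2>-\varepsilon/2\big\}.$$
- Solve (LLP) at $x$, obtaining $y$.
  - **IF** $\psi(x)\le-\varepsilon/4$ **THEN** make $x$ the incumbent and delete from $G$ all $x'$ with $f(x')\ge f(x)$.
  - **ELSE** delete from $G$ all $x'$ with $\varphi(x',y)>-3\varepsilon/4$.

**END**

Return the incumbent, or report infeasibility if there is none.

*Proof of Theorem 2* Incumbents are feasible. If $F(-\varepsilon)<\infty$, the initial set $G$ contains a point with $f\le F(-\varepsilon)$ and $\psi\le-3\varepsilon/4$. Only the first deletion rule can remove it. The final incumbent thus has $f\le F(-\varepsilon)\le f^*+\varepsilon^f$. If $F(-\varepsilon)=\infty$, then (GSIP) is infeasible by Assumption 2.

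Let $S=S(\varepsilon/2)$, and suppose that $\nu(x)<|G'|/(2S)$ for all $x\in G'$. Join each $x$ to the other points counted by a minimizing choice of the $g_j$. The resulting graph has average degree below $|G'|/S-1$. By Turán's theorem it has an independent set with more than $S$ points. That set is $\varepsilon/2$-separated, a contradiction.

The chosen point therefore has $\nu(x)\ge|G|/(4S)$. By (1), the second rule deletes at least $\nu(x)$ points. The first rule deletes at least half of $G$. The cost is thus $O(S\log(1/\varepsilon))$, and (6) completes the proof. □

## 5 Conclusions

For smooth data and large lower-level dimension, GSIPs are provably harder than SIPs for deterministic black-box algorithms. The exponent is $n/2$ for SIP and at least $(3n+1)/4$ with one lower-level constraint. It is within $1/2$ of the Lipschitz exponent $n$ once $r\ge\log n$. In the number of lower-level points, such algorithms cannot improve on the exponent of discretization, and restriction of the right-hand side has the optimal leading term.

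For $0<r<n$ the exact exponent is not determined herein; it is natural to conjecture that it equals $\kappa(n,r)$. The results concern the worst case, and do not exclude faster methods for few lower-level variables or for structured problems. Algorithm 2 settles the number of lower-level points only, since its selection step is expensive.

## Appendix A: Proof of Proposition 1

### A.1 Resolutions

A *system* is a finite linearly ordered set $E$ whose elements $e$ carry $x_e\in\mathbb R^d$ and $U_e\in\mathbb R^{q\times d}$, with entries $O(1)$. Put $D(e,e')=U_e(x_{e'}-x_e)$, and let $\mu$ be the uniform probability measure on $E$.

Sequences of systems are considered, with $q$ fixed and a parameter $M$ such that
$$d\to\infty,\qquad\log d=o(M),\qquad\log|E|=O(dM).$$
Constants are independent of $d$ and $M$, and subsequences are taken freely. Write $A\lesssim A'$ for $A\le2^{o(dM)}A'$. This absorbs all factors $2^{O(M)}$ and $d^{O(d)}$.

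Let $B$ be the unit ball of $\mathbb R^q$. A *resolution* is a pair $c=(s,\Gamma)$, where $s\ge0$ and $\Gamma\supset B$ is a symmetric convex body. Put
$$v=\log(\operatorname{vol}\Gamma/\operatorname{vol}B),\qquad|c|=s+v.$$
Resolutions are ordered componentwise. The meet $\wedge$ takes the minimum and the intersection, and the join $\vee$ takes the maximum and the convex hull.

Two bodies are *comparable* if each lies in a constant multiple of the other. By John's theorem every $\Gamma$ is comparable to an ellipsoid. Diagonalizing two ellipsoids simultaneously gives
$$v(c\vee c')+v(c\wedge c')=v(c)+v(c')+O(1).\tag{7}$$

Choose a matrix $G$, with entries in a fixed fine grid, such that $G^TB$ is comparable to $\Gamma$. Let $\mathcal P_c$ be the partition of $E$ by the entrywise integer parts of $2^{\lfloor s\rfloor}x_e$ and $GU_e$. For $|c|=O(M)$ there are only $2^{O(M)}$ *types* $(\lfloor s\rfloor,G)$.

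Call a set *$c$-small* if on it every coordinate of $2^sx_e$ and of $\xi^TU_e$, $\xi\in\Gamma$, varies by $O(1)$. Cells of $\mathcal P_c$ are $c$-small. A set that is $c$-small and $c'$-small is $(c\vee c')$-small. A volume count in each of the $d$ columns shows that
$$\text{for }c\le c',\text{ a }c\text{-small set meets at most }2^{d(|c'|-|c|+O(1))}\text{ cells of }\mathcal P_{c'}.\tag{8}$$

Let $\mathcal P(e)$ denote the cell containing $e$, and put
$$h_e(c)=-\tfrac1d\log\mu(\mathcal P_c(e)),\qquad H(c)=\min_eh_e(c).$$
If each cell of $\mathcal P$ meets at most $L$ cells of $\mathcal Q$, the mean of $\mu(\mathcal P(e))/\mu(\mathcal Q(e))$ is at most $L$. For any three partitions, the mean of
$$\frac{\mu(\mathcal P(e)\cap\mathcal R(e))\,\mu(\mathcal Q(e)\cap\mathcal R(e))}{\mu(\mathcal R(e))\,\mu(\mathcal P(e)\cap\mathcal Q(e)\cap\mathcal R(e))}$$
is at most 1.

Apply Markov's inequality and a union bound over types. At least half of the elements, called *typical*, then satisfy the following for all resolutions of size at most $3M$, up to uniform errors $o(M)$:
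$$h_e(0,B)=0,\qquad0\le h_e(c')-h_e(c)\le|c'|-|c|\quad(c\le c'),\tag{9}$$
$$h_e(c\vee c')+h_e(c\wedge c')\le h_e(c)+h_e(c').\tag{10}$$
For typical $e$, the intersection of up to three of its cells also has measure $2^{-dh_e(c)+o(dM)}$, where $c$ is the join. Replacing $\Gamma$ by a comparable body, or $s$ by $s+O(1)$, changes $h_e$ by $o(M)$.

### A.2 Selection of a resolution

Fix a typical $e$ and write $h=h_e$. In this subsection $q\ge1$, and errors $o(M)$ are suppressed. Call $c$ *$(a,b,R)$-spread* if
$$h(c')-h(c)\ge a(s'-s)+b(v'-v)\tag{11}$$
for all $c'\ge c$ with $|c'|-|c|\le R$.

**Lemma 3** *Fix $0<\gamma\le1/10$ and $0<\beta\le\gamma/10$. Suppose that $(0,B)$ is $(a,b,M)$-spread, where $a+b\ge1+6\gamma$. Then there are resolutions $c_0=(s_0,\Gamma_0)\le c_1=(s_0,\Gamma_1)$ with $|c_1|\le\beta M$, and $t\le\beta M$ with $t=\Omega(M)$, such that:*

*(i) $v(c_1)-v(c_0)\ge qt$, and $c_1$ is $(a',b',t)$-spread for some $a'+b'\ge1+\gamma$.*

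*(ii) With $c_2=(s_0+t,\Gamma_0)$ and $c_3=(s_0+t,\Gamma_1)$,*
$$h(c_1)+h(c_2)-h(c_0)-h(c_3)\le\beta t/4.$$

*(iii) For each $\sigma\in[t/2,M/2]$ there are slopes with sum at least $1+\gamma$ for which (11) holds at $c=c_0$ whenever $c'\ge c_0$ and $|c'|-|c_0|=\sigma$.*

*The slopes in (i) and (iii) depend on $e$ only through a list of signs of bounded length.*

*Proof* Put
$$\eta=\frac\beta{16q},\qquad\eta'=\frac{\gamma\eta^2}{12},\qquad\theta=\frac{\eta'}{20\eta}.$$
At stage $i$ there is an $(a_i,b_i,R_i)$-spread resolution $c^i$ with
$$a_i+b_i\ge1+4\gamma,\qquad3\gamma\le a_i,b_i\le1+\gamma.\tag{12}$$
Start with $c^0=(0,B)$, $(a_0,b_0)=(a,b)$ and $R_0=\beta M$. Here (12) follows from (9).

*One stage.* Measure $s$, $v$ and $|c|$ relative to $c^i$. Put $p=1+2\gamma b_i\in[1,2]$, $\rho_i=\gamma R_i/16$ and
$$\Delta(c)=v-ps,\qquad Z(c)=h(c)-h(c^i)-a_is-b_iv.$$
Then $Z\ge0$ on the set of $c\ge c^i$ with $|c|\le R_i$. On this set let $c_\pm$ minimize, to within 1,
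$$Z(c)\mp\eta\Delta(c)+\eta'|c|+\gamma(|c|-\rho_i)^+.$$
Comparison with $c^i$ gives
$$Z(c_\pm)+\eta'|c_\pm|+\gamma(|c_\pm|-\rho_i)^+\le\pm\eta\Delta(c_\pm).\tag{13}$$
Since $|\Delta(c)|\le2|c|$, it follows that $|c_\pm|\le2\rho_i$. Set
$$(a_\pm,b_\pm)=(a_i\mp\eta p-\eta',\ b_i\pm\eta-\eta').$$
By minimality,
$$c_\pm\text{ is }(a_\pm-\gamma,\ b_\pm-\gamma,\ 3R_i/4)\text{-spread}.\tag{14}$$

Suppose that $|c_\pm|\le(1-\theta)\rho_i$ for one sign. Then $c_\pm$ is $(a_\pm,b_\pm,\theta\rho_i)$-spread, and these data are taken as stage $i+1$. The potential $a+b+\gamma b^2$ increases by
$$-(1+p)\eta'+\gamma(\pm\eta-\eta')^2\ge3\eta'.$$
By (9) the new slopes are at most $1+\gamma$. Their sum is at least $1+4\gamma-2\eta$, so they are positive. The potential is at least $1+6\gamma$, which restores (12).

The potential never exceeds 3. The number of stages is therefore bounded, and every $R_i$ is $\Omega(M)$.

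*The last stage $i=m$.* Now both $|c_\pm|>(1-\theta)\rho_m$. Let $w=\Delta(c_+)-\Delta(c_-)$. Adding the two inequalities (13) gives
$$w\ge20\theta\rho_m,\qquad Z(c_+)+Z(c_-)\le\eta w,\qquad\big||c_+|-|c_-|\big|\le\theta\rho_m+\frac{\eta w}\gamma\le\frac w{10}.$$
Since $s=(|c|-\Delta)/(1+p)$ and $v=(p|c|+\Delta)/(1+p)$,
$$s_--s_+\ge w/4,\qquad v_+-v_-\ge w/4.$$
Take $c_1=c_+$, $c_0=c_+\wedge c_-$ and $t=w/(4q)\le2\rho_m$. Then (i) follows from (14).

By (7) and (10), $Z$ is submodular. It is nonnegative at $c_+\vee c_-$. Since $c_3\wedge c_-=c_2$ and $c_3\vee c_-=c_+\vee c_-$,
$$Z(c_0)\le Z(c_+)+Z(c_-)\le\eta w=\beta t/4,\qquad Z(c_2)\le Z(c_3)+Z(c_-).$$
The expression in (ii) equals $Z(c_1)+Z(c_2)-Z(c_0)-Z(c_3)$. It is thus at most $Z(c_+)+Z(c_-)$, which proves (ii).

The bound on $Z(c_0)$ proves (iii) for $t/2\le\sigma\le R_m/2$, with slopes $(a_m-3\gamma/2,\ b_m-3\gamma/2)$.

Finally let $R_i/2\le\sigma\le R_{i-1}/2$, where $0\le i\le m$ and $R_{-1}=M$. By (14), or by hypothesis if $i=0$, $c^i$ is $(a_i-\gamma,b_i-\gamma,3R_{i-1}/4)$-spread. The sizes of $c_0$ and $c_1$ relative to $c^i$ are at most $4\rho_i\le\gamma\sigma/2$. By (9), $h(c_0)-h(c^i)\le\gamma\sigma/2$. So (iii) holds with slopes $(a_i-3\gamma/2,\ b_i-3\gamma/2)$. The case $i=0$ also gives $|c_1|\le\beta M$. □

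### A.3 Incidences

Let $T$ be a symmetric convex body with $2^MB\subset T\subset2^{O(M)}B$, and let $T^\circ$ be its polar. A pair $(e,e')$ is *incident* if $e\le e'$ and $D(e,e')\in T^\circ$. Put $B_\xi=\operatorname{conv}(B\cup\{\pm\xi\})$.

**Lemma 4** *Suppose that, for fixed $\gamma>0$ and $a+b\ge1+6\gamma$,*

*(H1) $H(c)\ge as+bv-o(M)$ whenever $|c|\le M$;*

*(H2) $H(\sigma,B)+H(0,B_\xi)\ge(1+6\gamma)\sigma-o(M)$ whenever $\xi\in T$ and $|\xi|=2^\sigma\ge1$.*

*Then the incident pairs have $\mu\times\mu$-measure $\gtrsim1$.*

For $T=2^MB$, (H2) follows from (H1).

The proof uses the double large sieve [17, Lemma 2.4]. For an absolute constant $C$, points $\omega_i,x_l\in\mathbb R^d$ with $|\omega_i|_\infty\le A$ and $|x_l|_\infty\le A'$, and complex weights $\alpha_i,\beta_l$, it states that
$$\Big|\sum_{i,l}\alpha_i\beta_le^{2\pi\mathrm i\,\omega_i\cdot x_l}\Big|^2\le C^d(1+AA')^d\sum_{|\omega_i-\omega_{i'}|_\infty\le\frac1{2A'}}|\alpha_i\alpha_{i'}|\sum_{|x_l-x_{l'}|_\infty\le\frac1{2A}}|\beta_l\beta_{l'}|.\tag{15}$$

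*Proof* Use induction on $q$. For $q=0$ all pairs $e\le e'$ are incident. Let $q\ge1$, assume $\gamma\le1/10$, and fix $\beta\le\gamma/10$.

*Uniformization.* Apply Lemma 3 to each typical element. Pigeonhole the list of signs, the types of $c_0$ and $c_1$, and $\lfloor t\rfloor$. On a set of measure $\gtrsim1$, the conclusions then hold with the same resolutions, slopes and $t$.

Put $\mathcal P_0=\mathcal P_{c_0}$. For $k=1,2$ let $\mathcal P_k$ be the common refinement of $\mathcal P_0$ and $\mathcal P_{c_k}$. Let $\mathcal P_3$ be the common refinement of $\mathcal P_1$ and $\mathcal P_2$. In each cell of $\mathcal P_0$ and of $\mathcal P_1$ fix a reference element $(x_*,U_*)$.

Pigeonhole again, on the numbers $h_e(c_k)$ to precision 1 and on the two vectors $U_*x_e\in\mathbb R^q$ to precision $2^{-3M}$. This gives $E^*$ with $\mu(E^*)\gtrsim1$ and two properties.

- Cells of $\mathcal P_k$ meeting $E^*$ have measure $2^{-dh_k+o(dM)}$, for common numbers $h_0,\dots,h_3$.
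- If $e,e'\in E^*$ share a cell of $\mathcal P_0$ or $\mathcal P_1$, then $U_*(x_{e'}-x_e)=O(2^{-3M})$ for that cell.

*Coarse incidences.* Call $e'\in E^*$ *early* if the elements $e''\ge e'$ of $E^*\cap\mathcal P_2(e')$ have measure at least $\mu(E^*)/(2n_2)$. Here $n_2$ is the number of cells of $\mathcal P_2$ meeting $E^*$, so the threshold is $\gtrsim2^{-dh_2}$. At least half of $E^*$ is early. Hence there are $\gtrsim2^{dh_1}$ cells of $\mathcal P_1$ whose early elements have measure $\gtrsim2^{-dh_1}$.

Ellipsoids comparable to $\Gamma_1$ and $\Gamma_0$ have conjugate semi-axes $\xi_j$ and $\lambda_j\xi_j$, respectively, with $\lambda_j=O(1)$. By Lemma 3(i), they can be numbered so that $\lambda_1=O(2^{-t})$.

On the early elements of one of the cells just found, form the system with points $2^{s_0}(x_e-x_*)$ and the $q-1$ rows $\xi_j^T(U_e-U_*)$, $j\ge2$. Its cells at a resolution $(s,\Gamma')$ are $c'$-small for some $c'\ge c_1$ with increments $s$ and $v(\Gamma')+O(1)$. By (8) and Lemma 3(i), it satisfies (H1) with $t$ in place of $M$.

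Apply the induction hypothesis with the ball of radius $2^t$. It holds uniformly over the cells, since a worst cell can be chosen in each system of the sequence. In each cell it gives pairs $e\le e'$ of measure $\gtrsim2^{-2dh_1}$ with $2^{s_0}\xi_j\cdot D(e,e')=O(2^{-t})$ for $j\ge2$. For $j=1$ this quantity is $O(d)$. By the bounds on the $\lambda_j$,
$$2^{s_0}\,\xi\cdot D(e,e')=O(d\,2^{-t})\qquad\forall\xi\in\Gamma_0.\tag{16}$$

Property (16) persists when $e'$ is replaced by any $e''\ge e'$ in $E^*\cap\mathcal P_2(e')$. Indeed, $D$ changes by $(U_e-U_*)(x_{e''}-x_{e'})+O(2^{-3M})$, with the reference element of $\mathcal P_0$.

For fixed $e$, the partners $e'$ in one cell of $\mathcal P_2$ lie in one cell of $\mathcal P_3$, so they have measure $\lesssim2^{-dh_3}$. They are replaced by partners $e''$ of measure $\gtrsim2^{-dh_2}$. The ordered pairs in $E^*$ that share a cell of $\mathcal P_0$ and satisfy (16) therefore have measure
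$$\gtrsim2^{d(h_3-h_1-h_2)}\gtrsim2^{-dh_0-\beta dt/4},$$
by Lemma 3(ii).

Choose the cell $C_0$ of $\mathcal P_0$ with the most such pairs. Let $\nu$ be $2^{dh_0}\mu$ restricted to $C_0\cap E^*$, so its total mass is $\lesssim1$. Let $m$ be the image of $\nu\times\nu$, restricted to $e\le e'$, under $2^{s_0}G_0D$, where $G_0$ is the matrix of $c_0$. Only $\lesssim2^{dh_0}$ cells meet $E^*$. So for $\delta_0$ a constant multiple of $d\,2^{-t}$,
$$m(\delta_0B)\gtrsim2^{-\beta dt/4}.\tag{17}$$

*Fourier decay.* Put $\tilde T=\{\zeta:2^{s_0}G_0^T\zeta\in T\}$ and $L=dM$. Then $2^{M/2}B\subset\tilde T\subset2^{KM}B$ for a constant $K\ge1$ independent of $\beta$. It is claimed that
$$|\hat m(\zeta)|\lesssim|\zeta|^{-\gamma d/2}\qquad\text{for }\zeta\in L^2\tilde T,\ |\zeta|=2^\sigma\ge2^{t/2}.\tag{18}$$

Repeated bisection of the order splits $\{e\le e'\}$ into $O(1+\log|E|)$ families of product sets $E_1\times E_2$. Within each family the first factors are disjoint, and so are the second. By Cauchy–Schwarz it suffices to show that each product contributes $\lesssim2^{-\gamma d\sigma/2}(\nu(E_1)\nu(E_2))^{1/2}$.

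Let $\xi=G_0^T\zeta$. Up to terms depending only on $e$ or only on $e'$, the phase is the inner product of $\xi^T(U_e-U_*)$ and $2^{s_0}(x_{e'}-x_*)$. These vectors have entries $O(2^\sigma)$ and $O(1)$. The two kinds of neighborhoods in (15) are small for the resolutions $(s_0,\operatorname{conv}(\Gamma_0\cup\{\pm\xi\}))$ and $(s_0+\sigma,\Gamma_0)$.

For $\sigma\le M/2$, Lemma 3(iii) and (8) show that the product of their largest $\nu$-measures is $\lesssim2^{-(1+\gamma)d\sigma}$. So (15) gives the required bound.

For $\sigma>M/2$, apply (15) directly to $2^{s_0}\xi^TU_e$ and $x_{e'}$. Let $2^{\sigma'}=|2^{s_0}\xi|$, so $\sigma'\ge\sigma-O(1)$. Use (H2) at $2^{s_0}\xi/L^2\in T$, and note that $\log L=o(M)$ and $h_0\le\beta M+o(M)$. The squared contribution, divided by $\nu(E_1)\nu(E_2)$, is
$$\lesssim2^{-6\gamma d\sigma'+2dh_0}\lesssim2^{-\gamma d\sigma}.$$
This proves (18).

*Fine incidences.* Choose a linear map $A$ with $AB\subset\tilde T^\circ\subset\sqrt q\,AB$. Let $g$ be the density of the convolution of $m$ with the centered Gaussian of covariance $AA^T/L^2$. Put $J=\lfloor\beta d\rfloor$.

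Frequencies outside $L^2\tilde T$ contribute only $e^{-\Omega(L^2)}$ to $\int|\zeta|^J|\hat g|$. By (18), all directional derivatives of $g$ of order $J$ are therefore $\lesssim2^{Jt/2}$.

Suppose that $m(\tilde T^\circ)\le2^{-KMJ}$. The Gaussian tails are $e^{-\Omega(L^2)}$, so $g\lesssim2^{-KMJ}$ on $\frac12\tilde T^\circ$. This set contains $2^{-KM-1}B$. On any line through the origin, interpolate $g$ at $J$ nodes in this ball, with spacing $2^{-KM-1}/J$. Lagrange's formula with remainder gives, on $2\delta_0B$,
$$g\lesssim(\delta_02^{KM})^J\,2^{-KMJ}+\delta_0^J\,2^{Jt/2}\lesssim2^{-\beta dt/2}.$$
But the integral of $g$ over $2\delta_0B$ is at least $m(\delta_0B)/2$. This contradicts (17), since $t=\Omega(M)$.

Hence the incident pairs have measure at least $2^{-2dh_0-KMJ}\gtrsim2^{-(K+2)\beta dM}$. Since $\beta$ is arbitrarily small, the lemma follows. □

### A.4 Completion of the proof

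Suppose that Proposition 1 fails. Fix a small $\gamma>0$ and define $M$ by $\delta=2^{-(1-\gamma)M}$. After discarding surplus points, the counterexamples form a sequence of systems as in A.1.

Consider resolutions with $s\le M$ and $\Gamma\subset2^MB$. Let $\xi_1,\dots,\xi_q$ be the principal semi-axes of the John ellipsoid of $\Gamma$, in increasing order of length. Put
$$\tau_j=M-s-\log|\xi_j|,\qquad V(c)=\sum_j2^{-j}\tau_j^+.$$
Choose $c$ and a cell $C\in\mathcal P_c$ maximizing, to within 1,
$$\tfrac1d\log|C|-(1+6\gamma)V(c).$$
It suffices to show that $|C|\lesssim1$. Indeed, comparison with $(0,B)$ then gives
$$\tfrac1d\log|E|\le(1+6\gamma)(1-2^{-q})M+o(M),$$
which is a contradiction for small $\gamma$.

Along a subsequence, $\tau_j=\Omega(M)$ for $j\le p$ and $\tau_j^+=o(M)$ for $j>p$. Take a reference element of $C$, and a subset $C'$ with $|C'|\gtrsim|C|$ on which $U_*x_e$ is constant to precision $2^{-2M}$. Make $C'$ a system with points $2^s(x_e-x_*)$ and rows $\xi_j^T(U_e-U_*)$, $j\le p$. Its target is $T=\Theta B\subset\mathbb R^p$, where $\Theta=\operatorname{diag}(2^{\tau_1},\dots,2^{\tau_p})$.

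An incident pair of the new system has $|D|\le2^{-M+o(M)}<\delta$ in the original one. So only diagonal pairs are incident. If $p=0$, then $|C'|=1$. Otherwise Lemma 4, with $\tau_p$ in place of $M$, gives $|C'|\lesssim1$ once its hypotheses are verified.

Refine the new system by a resolution $(s',\Gamma')$ with $s'\le\tau_1$ and $\Gamma'\subset T$, where $\Gamma'$ is comparable to $AB$. This replaces $\tau_1,\dots,\tau_p$ by the logarithms of the singular values of $2^{-s'}A^{-1}\Theta$, up to $O(1)$. The other $\tau_j$ affect $V$ by $o(M)$ and are set to 0 from now on. By maximality and (8), $H(s',\Gamma')$ is at least $1+6\gamma$ times the resulting decrease of $V$, up to $o(M)$.

*Verification of (H1).* Let $s'+v'\le\tau_p$. Up to $O(1)$, each of $\tau_1,\dots,\tau_p$ decreases by $s'$ and by a further nonnegative amount. These amounts add up to $v'$, and no value becomes negative. So $V$ decreases by at least $(1-2^{-p})s'+2^{-p}v'$. The two coefficients add up to 1, which gives (H1).

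*Verification of (H2).* Let $\xi=\Theta\zeta$ with $|\zeta|\le1$ and $|\xi|=2^\sigma\ge1$, so that $\sigma\le\tau_1$. Refinement by $(\sigma,B)$ decreases $V$ by
$$\sigma/2+\sum_{j\ge1}2^{-j-1}\min(\sigma,\tau_{j+1}).\tag{19}$$

Write $V=\sum_{j\ge1}2^{-j-1}S_j$ with $S_j=\tau_1+\dots+\tau_j$. Rotate the target space so that $\xi$ lies on the first axis. For $j\le p$, the largest $j\times j$ minor of the rotated matrix $\Theta$ is of order $2^{S_j}$. Refinement by $(0,B_\xi)$ divides the first row by $2^\sigma$, and with it every minor containing that row.

A $j\times j$ minor avoiding the first row is unchanged. Multiplied by $2^\sigma$, it is up to sign a minor of order $j+1$ of $[\,\Theta\mid\Theta\zeta\,]$. It is therefore $O(2^{S_{j+1}-\sigma})$. So each $S_j$ decreases by at least $(\sigma-\tau_{j+1})^+-O(1)$, and $V$ decreases by at least
$$\sum_{j\ge1}2^{-j-1}(\sigma-\tau_{j+1})^+-O(1).\tag{20}$$
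The sum of (19) and (20) is $\sigma-O(1)$, which gives (H2). □
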